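# Matching the Optimal Stall Duration Tail Online: Bandwidth Thresholds 5/4 and 2 for Video Streaming over a Bottleneck Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stall duration tail probability (SDTP) is the fraction of viewers who stall for longer than a threshold σ. Existing analyses of cache-aided streaming bound it for particular policies. We ask how much extra bandwidth an online policy needs to stay within a constant factor of the best offline schedule, on every request trace and at all thresholds at once.

We consider fluid, unicast, equally weighted streams with a common bit rate and known lengths. Routes and cached prefixes are given, and a partly cached video has at least a fixed fraction uncached. For one bottleneck link we find two exact thresholds. If σ may be stretched by a constant, any bandwidth factor above 5/4 suffices and none below it does. Without stretching, the threshold is 2. Any factor above 1 suffices for the mean and all $\ell_p$ norms of the stall duration. For networks with routes of at most $H$ links, a factor $O(1+\log H)$ suffices without stretching. The competitive constants are very large, but do not depend on the trace, the video lengths or the capacities.

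## I. Introduction

Over-the-top video is delivered through tiers of caches, and whatever a cache does not hold competes for links of limited capacity. Viewers experience this competition as stalls. Since a few long stalls matter more than the average suggests, providers need to control the whole distribution of the stall duration.

Al-Abbasi, Aggarwal and Ra [1] study the SDTP in such a system. They identify the construction and analysis of an optimal state-dependent scheduling policy as the central difficulty. They then bound the SDTP of a family of probabilistic policies under Poisson requests. They also report that their production traces are not Poisson, and that tuning for the mean stall and tuning for the tail give very different designs.

This raises a basic question. Can one online policy, with no traffic model, be nearly optimal at every point of the stall distribution? We answer it by finding the extra bandwidth that such a policy needs.

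Streaming makes the question harder than it is for downloads. Each position of a video has its own due time, and the optimum may have no stalls at all, so the policy must prefetch. Moreover, a long video takes part in congestion at every time scale up to its length. An offline schedule can give up on that video once, while an online policy may pay for it again at every scale.

This paper makes four contributions.

- **Threshold 5/4.** On a bottleneck link, slightly more than 25% extra bandwidth lets one deterministic policy match the entire optimal tail, up to constant factors in probability and in σ. With less than 25%, no online policy can, even with randomization (Theorem 1).
- **Threshold 2.** Matching the tail at the same σ is possible above twice the bandwidth and impossible below it. This covers every nondecreasing stall penalty at once (Theorem 2).
- **Moments.** Any positive bandwidth margin suffices on a bottleneck link for the mean stall and all $\ell_p$ norms (Theorem 3).
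- **Several tiers.** With routes of at most $H$ links, a factor $O(1+\log H)$ suffices at the same σ. The ratio to the optimum tends to 1 as more bandwidth is added (Theorem 4).

All four results use the model summarized in the abstract. In particular, we optimize scheduling and bandwidth allocation, and take placement and routing as inputs.

Section II reviews earlier work and Section III gives the model. Section IV states the results, Section V describes the policies, and Section VI concludes. The appendices contain the proofs.

## II. Related Work

Stall durations under probabilistic scheduling are bounded in [1]–[3], without a comparison to the best policy. Tail-optimal scheduling has been studied for decay rates in networks [4] and for the asymptotic constant in the M/G/1 queue [5]. Heavy-traffic optimality for video streams is studied in [6]. These results need stochastic assumptions, whereas ours hold on each trace.

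We use resource augmentation, introduced by Kalyanasundaram and Pruhs [7]. Bansal and Pruhs [8] showed that speed $1+\varepsilon$ suffices for the $\ell_p$ norms of flow time.

The closest work is by Im, Moseley and Pruhs [9]; see also [10]. They prove that one policy at speed $2+\varepsilon$ is constant-competitive for all nondecreasing costs of flow time. They also prove that a policy oblivious to the cost needs speed 2. Theorem 2(b) is the streaming version of that lower bound. Their upper bound allows weights, but it depends only on the completion time of a job and does not control stalls during playback. Work on jobs with equal slack [11] maximizes the number of jobs on time, which gives no multiplicative guarantee on the number that are late.

Two ingredients are borrowed. The lanes of Section V adapt the shifting technique of Hochbaum and Maass [12]. Serving low-priority work only while high-priority work remains safe is a theme of mixed-criticality scheduling [13]. To our knowledge, the competitive guarantees for stall duration and the threshold 5/4 are new.

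## III. System Model

### A. Target System

As in [1], an origin server holds all videos and caches hold prefixes. We model the requests that the edge cache does not absorb, and each has its own copy of the data. Data is a divisible fluid, measured in seconds of playback. Link capacities are fixed and viewers' buffers are unlimited.

A *trace* is a finite set of requests. Request $i$ arrives at time $r_i$ for a video of length $L_i$.

On a single link of capacity $c$, the positions $x\in(a_i,L_i]$ must cross the link, where $a_i$ is the prefix cached downstream. We call these positions the request's *content*. In a network, request $i$ uses at most $H$ links, with a prefix $a_{i,e}$ for each link $e$. The links crossed by any one position form a path to the viewer.

We fix $\eta\in(0,1]$ and assume that, on every link a request uses,
$$a_i\le(1-\eta)L_i .$$
Rounding longer prefixes up to the whole video enforces this, at the price of a factor $1/(1-\eta)$ in cache space. Prefixes may differ between requests, so the cache contents may change over time.

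### B. Stall Duration

Position $x$ of request $i$ is *due* at $r_i+x$. If it is delivered at time $C_i(x)$, the stall duration is
$$\Gamma_i=\sup_x\,(C_i(x)-r_i-x)^+ .$$
This counts the initial wait. With a start-up allowance $d_s$ as in [1], the stall is $(\Gamma_i-d_s)^+$, which shifts the threshold. Requiring whole segments of length τ increases $\Gamma_i$ by at most τ.

### C. Online Policies and the Benchmark

An online policy learns all parameters of a request when it arrives. At *speed* $s$, its capacities are multiplied by $s$. Let $N(\sigma)$ be the number of its requests with $\Gamma_i>\sigma$.

Let $N^*(\sigma)$ be the least such number among all schedules at speed 1. These schedules know the trace and may depend on σ, but send nothing for a request before it arrives. Dividing either count by the number of requests gives an SDTP.

A policy is *$(K,\kappa)$-tail-competitive* if
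$$N(\kappa\sigma)\le K\,N^*(\sigma)\qquad\text{for every trace and every }\sigma\ge0 .$$
For randomized policies the left side is an expectation. A guarantee for every trace also holds in expectation under any arrival law on a finite horizon, including the Poisson law of [1].

## IV. Stall Duration Tail Probability

Let $\varepsilon\in(0,1]$. In the upper bounds, $K$ and κ depend only on ε and η. Policies A and B are deterministic and do not know σ.

**Theorem 1.** Consider a single link.

(a) At speed $5/4+\varepsilon$, Policy B is $(K,\kappa)$-tail-competitive.

(b) At any speed below $5/4$, no randomized online policy is $(K,\kappa)$-tail-competitive for any finite $K,\kappa$. This holds already for $c=2$ without caches.

*Proof.* See Appendices C and D. ∎

**Theorem 2.** Consider a single link.

(a) At speed $2+\varepsilon$, Policy A is $(K,1)$-tail-competitive.

(b) At any speed below 2, no policy is $(K,1)$-tail-competitive for any finite $K$.

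*Proof.* See Appendices B and D. ∎

Integrating part (a) shows that Policy A is $K$-competitive for $\sum_i\psi(\Gamma_i)$, simultaneously for all nondecreasing ψ with $\psi(0)=0$.

**Theorem 3.** On a single link at speed $1+\varepsilon$, Policy A satisfies $\|\Gamma\|_p\le K\|\Gamma^*\|_p$ for every $p\in[1,\infty]$. Here $\Gamma^*$ is the stall vector of any schedule at speed 1.

*Proof.* See Appendix B. ∎

**Theorem 4.** There is a constant $K$, depending only on η, with the following property. For every network with routes of at most $H$ links and every $\lambda\ge1$, a deterministic online policy at speed $\lambda(30+24\ln H)$ is $(1+KH/\lambda,\,1)$-tail-competitive.

*Proof.* See Appendix E. ∎

Our bounds on $K$ and κ are exponential in a power of $1/\varepsilon$. The theorems locate the thresholds, but do not give practical numerical guarantees.

In [1], later viewers can share a download at the edge and stall no longer than its first viewer. If at most $F$ viewers share each download, the tail guarantees hold for viewers with an extra factor $F$.

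## V. Proposed Algorithms

### A. Lanes, Levels and Admission

Choose an even integer $R$, large in terms of ε. Put $\delta=1/R$ and $M=R^R$. Write $i\prec j$ if $L_i<L_j$, breaking ties by order of arrival.

Split the link into $R$ equal *lanes*. In lane $p\in\{0,\dots,R-1\}$, define for $k\in\mathbb Z$
$$X_k=R^pM^k,\qquad Y_k=\delta X_k,\qquad \text{band }k=(X_k,Y_{k+1}].$$
Every position lies outside the bands of exactly one lane. Its data is divided equally among the other $R-1$ lanes. After rescaling, each lane carries the full content of its bands at rate
$$\mu=s(1-\delta)c .$$
From now on we describe one lane.

Request $i$ is *$k$-long* if $L_i>X_{k+2}$ and $a_i<Y_{k+1}$. At time $r_i+Y_k$, a $k$-long request counts the $k$-long requests $i'\preceq i$ with $|r_{i'}-r_i|\le Y_k$. It is *admitted at level $k$* if the count is at most
$$n_0=\lfloor(1+2\delta)c\rfloor,$$
and *held* otherwise. At most $n_0$ admitted requests arrive in any interval of length $Y_k$, because the longest of them counts them all.

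Content in band $h$ gets as its *level* the least $k\ge h$ at which its request is not held. It is *released* at time $r_i+Y_k$.

### B. Policy A

Transmit released content preemptively, lowest level first. Within a level, send the earliest due time first.

### C. Policy B

Lower levels still come first. Within a level, released content is *deferred* until it is *promoted*. Promoted content is sent in order of due time, and deferred content comes after it.

The promotion rule protects other viewers from long requests that have already caused congestion. Put
$$\gamma=\delta^{1/3},\quad c_1=(1+\sqrt\gamma)c,\quad c_2=(1+2\sqrt\gamma)c,\quad n_1=\lfloor\delta c\rfloor+1 .$$
At level $k$, abbreviate $X=X_k$, $Y=Y_k$ and $W=X_{k+2}$.

**1) Batches.** Cut each interval $[nY,(n+1)Y)$ into pieces of length $2\delta Y$. Let $p_n$ be the midpoint of a piece containing at most $2\delta n_0$ admitted arrivals. Requests arriving in $[p_{n-1},p_n)$ form a batch, which is *fed* at time $t_i=(n+3)Y$. Thus $r_i+2Y<t_i\le r_i+4Y$.

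**2) Suspects.** Call $i$ a *senior* of $j$ if
$$i\succ j,\qquad a_i\le L_j/4,\qquad |r_i-r_j|\le L_j/4 .$$
For $1\le m\le4R$, let $y_j(m)$ be the distance in arrival time from $j$ to its $(mn_1)$-th nearest senior, or ∞ if there is none.

An admitted request $j$ is a *suspect* if it was struck (Step 4) at some level $h\le k-3$ for which no $y_j(m)$ lies in $(X_h,2Y]$.

**3) Test instance.** All content of level at most $k$ is *ordinary*, except the band-$k$ content of suspects. The *shadow* of a suspect $i$ is the set of positions $(\max\{a_i,X\},X_{k+1}]$.

The test instance $\mathcal J_k$ consists of the ordinary content and the shadows. Each position has a window from $t_i$ to a *deadline*. The deadline is $t_i+\gamma^2X$ if $x\le Y$, and $t_i+x-\gamma X$ if $x>X$. The *load* on an interval $J$ is the volume whose windows lie in $J$.

**4) Strikes.** For an admitted request $j$, delete from $\mathcal J_k$ the shadows of the suspects $i\succ j$. Request $j$ is *struck* if some interval $J\subseteq[r_j-W/10,r_j+W/10]$ still has load above $c_1|J|$.

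**5) Promotion.** Ordinary level-$k$ content is promoted when it is fed.

Let $\nu=\lfloor2\delta c\rfloor+1$. Rank the batches by their ν-th longest suspect. Batches with fewer than ν suspects rank lowest, in order of time. For a batch $Z$, let $V_Z$ consist of the ordinary content and the shadows of $Z$ and of all lower batches.

For $V\subseteq\mathcal J_k$, let $A_V(u,t;D)$ be the volume of $V$ fed in $[u,t)$ with deadline at most $D$. Put
$$Q_V(D,t)=\max_{u\le t}\{A_V(u,t;D)-c_2(t-u)\}.\tag{1}$$
This is the backlog with deadline at most $D$ on a virtual earliest-deadline-first link of rate $c_2$.

Shadow content of $Z$ with deadline $d$ is *cleared* at the first time $t$, strictly after $Z$ is fed, at which
$$Q_{V_Z}(D,t)\le c_2(D-d)\qquad\text{for all }D\ge d.\tag{2}$$
Band-$k$ content is promoted at that time if $t\le d$, and never otherwise. The cleared part of a shadow is always an initial segment.

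These rules are causal. A strike at level $h\le k-3$ is known by $r_j+Y$, and suspect status is known by $r_j+2Y$.

The recursion over levels is well founded. At all sufficiently low levels, only simultaneous arrivals are near one another, and at most $n_0$ of them have content in the test instance. No strike occurs there.

### D. Policy for Several Tiers

Each link $e$ simulates Policy A with $\varepsilon=1$, speed 3 and $c=\lambda c_e$. In the simulation, all positions, lengths and prefixes are halved.

Suppose that position $x$ of request $i$ has finished in the simulations of all its links at time $r_i+\ell$. Divide its real data into $H$ equal parts, and divide $[r_i+\ell,r_i+2\ell]$ into $2H$ equal slots. Part $q$ must cross the $h$-th link of its path during slot $q+h-1$. Each real link serves these tasks earliest deadline first.

## VI. Conclusion

On a bottleneck link, in the model of Section III, the bandwidth needed for near-optimal online streaming depends on the guarantee. Any margin suffices for the moments of the stall duration. The threshold is 5/4 for the whole tail up to rescaling, and 2 for the tail at unchanged σ.

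We have not settled the speeds exactly 5/4 and 2, the exact thresholds for several tiers, or the joint online choice of placement and routes. It would also be valuable to make the constants polynomial in $1/\varepsilon$.

## Appendix A: Protected Requests and Quiet Intervals

Throughout, $O(\cdot)$ hides absolute constants and $R$ is sufficiently large. A request is *in* an interval if it arrives there. When a level $k$ is fixed, $X,Y,W$ are as in Section V-C.

Fix $\sigma\ge0$ and $\theta\in(0,1]$. Suppose that the requests are divided into *good* ones and a set $B$ of *bad* ones, such that for all $u\le v$,
$$\text{good content arriving at or after }u\text{ and due by }v\text{ has volume at most }\theta c(v-u+\sigma).\tag{3}$$
This holds with $\theta=1$ if the good requests are those with stall at most σ in some schedule at speed 1. Smaller θ is needed only in Appendix E.

We first set aside a number of good requests proportional to $|B|$. Appendices B and C then bound the stalls of the remaining ones.

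**Lemma 1.**

(a) Let $z>0$ and $z\ge4\sigma$. For any $t$, at most $3\theta c$ good requests satisfy $|r_j-t|\le z/4$, $a_j\le z/4$ and $L_j\ge z$.

(b) Fix $k$ and weights $m_i\ge0$. Consider the good requests with $L_j>X$ and $a_j<Y_{k+1}$ that lie in some interval $I$ with
$$|I|\ge\max\{X,\sigma\},\qquad \sum_{i\text{ in }I}m_i>M^{-4}c|I|/X .$$
There are at most $3\theta M^5\eta^{-1}\sum_im_i$ of them.

*Proof.* (a) Each has at least $3z/4$ content due by $t+5z/4$. Apply (3) with $u=t-z/4$.

(b) Each has at least $\eta X$ content due within $X_{k+1}$ of its arrival. By (3), a qualifying interval contains at most $\theta(M+2)c|I|/(\eta X)$ of them. Choose one interval for each request, and pass to a minimal subfamily with the same union. It covers each point at most twice. Summing over it gives the bound. ∎

For $A\supseteq B$, let $A^+$ be $A$ together with every request that is a senior of more than $\delta c$ members $i\in A$ with $L_i\ge4\sigma$. Lemma 1(a) and double counting give $|A^+\setminus A|\le3\theta R|A|$. Set
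$$B_1=B^+,\qquad B_2=B_1^+ .$$

If $\sigma>0$, let $B_3$ consist of the good requests with $a_j\le M\sigma$ and $L_j\ge4M\sigma$ that arrive within $M\sigma$ of more than $\delta c$ members of $B_1$. If $\sigma=0$, let $B_3$ be empty. In the same way, $|B_3|\le3\theta R|B_1|$.

List $B_2$ in order of arrival. Let $\rho_i$ be the time from $i$ to its $n_1$-th successor, or ∞ if there is none. Put $\phi(z)=\sqrt z$ for $z\le M^2$, and $\phi(z)=0$ otherwise. For $i\in B_2$ define
$$m_{i,k}=\phi(L_i/X_k)+\phi(\rho_i/X_k)+\mathbf 1\{i\text{ is struck but not a suspect at level }k\}.$$
The last term is omitted for Policy A. Requests outside $B_2$ have weight zero.

Each φ term sums over $k$ to at most $2M$. If the indicator equals 1 at levels $h$ and $k\ge h+3$, then some $y_i(m)$ lies in $(X_h,X_k]$. So it equals 1 at no more than $3(4R+1)$ levels. Hence $\sum_km_{i,k}\le5M$.

An interval $I$ is *quiet at level $k$* if $\sum_{i\text{ in }I}m_{i,k}\le M^{-4}c|I|/X$. A request $j$ is *protected* if the following two conditions hold.

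- It is not in $B_2\cup B_3$.
- In every lane, and at every level with $L_j>X$ and $a_j<Y_{k+1}$, all intervals that contain $r_j$ and have length at least $\max\{X,\sigma\}$ are quiet.

**Lemma 2.** At most $K_0\theta|B|$ good requests are unprotected, where $K_0=O(R^3M^6/\eta)$. Also, if $j\notin B_1$ is held at level $k$, then $\sigma>X_{k+1}$.

*Proof.* For the first claim, sum Lemma 1(b) over levels and lanes, and use $|B_2|=O(R^2)|B|$.

For the second, suppose $\sigma\le X_{k+1}$. More than $(1+2\delta)c$ requests $i\preceq j$ are $k$-long and arrive within $Y$ of $j$. By (3), the good ones number at most
$$c\,\frac{W+2Y+X_{k+1}}{W-Y_{k+1}}\le(1+\delta)c .$$
So $j$ is a senior of more than $\delta c$ bad requests, each longer than $4\sigma$. Thus $j\in B_1$. ∎

**Lemma 3.** Let $I$ be quiet at level $k$, with length $\Delta\ge X$.

(a) At most $n_0+O(c\Delta/W)$ bad requests in $I$ are admitted at level $k$.

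(b) Apart from the band-$k$ content of those requests, the bad content of level at most $k$ from $I$ has volume $O(\delta)cX(1+\Delta/W)$.

(c) If $\Delta\le W$, all but $2\delta c$ members of $B_2$ in $I$ lie in one interval shorter than $\delta Y$. At most $\delta c$ members of $B_2$ in $I$ are struck non-suspects.

(d) If $\Delta\ge X_{k+1}/3$ and $\sigma\le\delta\Delta$, all content of level at most $k$ from $I$ has volume at most $(1+O(\delta))c\Delta$.

*Proof.* Let $S\le M^{-4}c\Delta/X$ be the weight of $I$. Let $N_h$ count the bad requests in $I$ admitted at level $h\le k$. We claim that
$$N_h\le n_0(1+\Delta/W)+2R\sqrt{X/Y_h}\,S.\tag{4}$$
This is trivial if $n_0=0$. Otherwise $1\le n_0/n_1\le2R$.

Cut $I$ into at most $1+\Delta/W$ pieces of length at most $W$. Subdivide them into cells by a grid of spacing $Y_h$ with a uniformly random offset. A cell with $n$ members of $B_2$ contributes at most
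$$\min\{n_0,n\}\le(n_0/n_1)\min\{n_1,n\}$$
to $N_h$. Here $\min\{n_1,n\}$ is the number of members whose $n_1$-th successor is not in the cell.

In each piece, at most $n_1$ members have no such successor in the piece. Every other member has $\rho_i\le W$, and the grid separates it from its successor with probability $\min\{1,\rho_i/Y_h\}\le\sqrt{\rho_i/Y_h}$. Taking expectations proves (4). The case $h=k$ gives (a).

For (b), the bad requests with $L_i\le W$ have total length at most $MXS$. Any other request has level-$h$ content only if it is admitted at level $h$. By (4), the remaining volume is at most
$$YN_k+\sum_{h<k}Y_{h+1}N_h\le3Yn_0(1+\Delta/W)+MXS .$$
Since $MXS\le cX\Delta/(MW)$, part (b) follows.

For (c), we have $S\le c/M^2$, which proves the statement about strikes. If $I$ has at most $2(n_1-1)$ members of $B_2$, nothing more is needed. Otherwise let α and β be their $n_1$-th earliest and $n_1$-th latest arrival times.

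Sum $\rho_i$ over the members whose $n_1$-th successor is in $I$. The sum telescopes to the last $n_1$ arrival times minus the first $n_1$. Hence $n_1(\beta-\alpha)\le MXS$, and so $\beta-\alpha\le RX/M<\delta Y$. At most $2(n_1-1)\le2\delta c$ members lie outside $[\alpha,\beta]$.

For (d), the good content is at most $c(\Delta+Y_{k+1}+\sigma)$ by (3). The bad content is $O(\delta)c\Delta$ by (a) and (b). ∎

## Appendix B: Proofs of Theorems 2(a) and 3

**Lemma 4.** Let $g\ge\sigma$ and $j\notin B_1$. Suppose that position $x$ of $j$ has level $k$ and is unfinished at $T=r_j+x+g$, under either policy. Then $L_j>X$ and $a_j<Y_{k+1}$.

Moreover, there is an interval $I\ni r_j$, ending at $T$ and of length $\Delta\ge\max\{X,g\}$, whose requests have at least $\mu(1-\delta)\Delta$ content of level at most $k$. Under Policy A, this remains true if level-$k$ content due after $T-g$ is left out.

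*Proof.* Either $x$ is in band $k$, or $j$ was held at level $k-1$. In the second case Lemma 2 gives $g\ge\sigma>X$. Both cases give $L_j>X$, $a_j<Y_{k+1}$ and $x+g>X$.

Consider the class of content specified in the statement. It has priority over all other content, and it is backlogged from $r_j+Y$ to $T$. Let $u\le r_j+Y$ be the start of this busy period. At least $\mu(T-u)$ of the class was released in $[u,T]$, by requests in $I=[u-Y,T]$. Finally, $\Delta\ge x+g$ and $T-u=\Delta-Y\ge(1-\delta)\Delta$. ∎

Lemmas 3(d) and 4 have the following consequence for both policies, at any speed of at least $1+\varepsilon$:
$$\text{if }\sigma\le\delta g\text{ and }X_{k+1}\le g,\text{ level-}k\text{ content of protected requests is at most }g\text{ late.}\tag{5}$$

**Proof of Theorem 2(a).** Suppose that a protected request stalls for more than σ. Apply Lemma 4 with $g=\sigma$. The interval $I$ is quiet.

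The counted content is due by $T+Y$, so its good part is at most $c(\Delta+Y+\sigma)$. The counted level-$k$ content is due by $T-\sigma$, so one request supplies at most $\min\{Y_{k+1},\Delta-\sigma\}$ of it. Lemma 3(a),(b) now gives
$$s(1-\delta)^2c\Delta\le c(\Delta+\sigma)+c(\Delta-\sigma)+O(\delta)c\Delta .$$
This is false for $s=2+\varepsilon$ and small δ. By Lemma 2,
$$\text{at most }K_0\theta|B|\text{ good requests stall for more than }\sigma.\tag{6}$$
Take $\theta=1$ and $|B|=N^*(\sigma)$. ∎

**Proof of Theorem 3.** Fix a schedule at speed 1, and let $F(y)$ count its stalls above $y$. Given $g>0$, take $\sigma=\delta g$. The unprotected requests number at most $(1+K_0)F(\delta g)$.

By (5), a protected request can be more than $g$ late only at a level with $X_{k+1}>g$. Consider its interval $I$ from Lemma 4. Requests with benchmark stall at most $Y_k$ supply at most $c(\Delta+2Y_k)$ of the counted content. The others therefore supply at least $\delta c\Delta$. Each supplies at most $Y_{k+1}$, so there are at least $c\Delta/(MX_k)$ of them in $I$.

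Apply Lemma 1(b) with tolerance $Y_k$ and weight 1 on those requests. It shows that $O(M^5/\eta)F(Y_k)$ protected requests are more than $g$ late at level $k$ of this lane. Summing over levels and lanes,
$$N(g)\le K_1\sum_{n\ge0}F\!\left(\frac{M^ng}{RM}\right),$$
where $K_1\ge1$ depends only on ε and η. Integrating against $pg^{p-1}\,dg$ gives
$$\|\Gamma\|_p^p\le2K_1(RM)^p\|\Gamma^*\|_p^p .$$
Taking roots proves the claim, and $p=\infty$ follows as a limit. ∎

## Appendix C: Proof of Theorem 1(a)

Take $\theta=1$ and $\kappa=RM$. Call level $k$ *high* if $\sigma\le Y_k$. At every other level $X_{k+1}<\kappa\sigma$, so (5) applies with $g=\kappa\sigma$. By Lemma 2, it suffices to show that protected content at high levels is never late.

Fix a protected request $j$ and a high level $k$ with $L_j>X$ and $a_j<Y_{k+1}$. Let $E=[r_j-W/10,r_j+W/10]$. We always apply Lemma 3(c) to $[r_j-W/2,r_j+W/2]$.

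### A. Only One Batch Can Cause Overload

**Lemma 5.**

(a) Request $j$ is not struck at level $k$.

(b) Let $Z^*$ be the highest batch fed in $E$. Without the shadows of $Z^*$, every interval $J$ meeting $[r_j,r_j+X_{k+1}]$ has load at most $c_2|J|$. If $Z^*$ has at most $8\delta c$ suspects from $B_1$, this also holds with its shadows included.

*Proof.* The *stream* of an admitted request is its part of $\mathcal J_k$ at positions above $X$. Let $J$ meet $E$. It carries load only if $|J|\ge\gamma^2X$, and it carries positions above $X$ only if $|J|\ge(1-\gamma)X$.

Hence (3) and Lemma 3(b) bound its load, apart from streams of bad requests, by $(1+O(\gamma))c|J|$. Each stream adds at most $|J|$. If $|J|\ge W/32$, Lemma 3(a) shows that the bad streams together add only $O(\delta)c|J|$, and the load is below $c_1|J|$. We may therefore assume $|J|<W/32$.

Call an admitted request $i$ *heavy* if at least $n_1$ bad admitted requests $i'\preceq i$ are fed in $J$. Heavy requests fed in $J$ belong to $B_1$. For the same reason, $j$ is not heavy. We claim that
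$$\text{without the shadows of heavy suspects, the load on }J\text{ is at most }c_1|J|.\tag{7}$$

Otherwise more than $2\delta c$ bad streams remain, and at most $n_1-1\le\delta c$ of them belong to requests that are not heavy. So more than $\delta c$ belong to heavy non-suspects. Each of these is struck, since every longer suspect is heavy. This contradicts Lemma 3(c) and proves (7).

If $j$ is admitted, all heavy suspects follow it in the order ≺. Thus (7) proves (a).

For (b), the short intervals under consideration lie in $E$. Let $C$ be the set of suspects from $B_1$ fed in $E$. By (7), the load is at most $c_2|J|$ whenever at most $10\delta c$ shadows from $C$ are retained. If $|C|\le10\delta c$, we are done.

Otherwise, by Lemma 3(c), all but $2\delta c$ members of $C$ lie in an interval shorter than $\delta Y$. That interval contains no point $p_n$, since it would then contain at most $2\delta n_0$ admitted arrivals. So it lies in a single batch $Z_0$, which has more than $8\delta c$ members of $C$.

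Suppose that a higher batch were fed in $E$. Its ν longest suspects would be seniors of all but $\nu-1$ suspects of $Z_0$, so they would belong to $B_2$. They would be more than $2\delta c$ members of $B_2$ outside the short interval, which contradicts Lemma 3(c). Hence $Z_0=Z^*$, and (b) follows. ∎

### B. Protected Content Is Promoted in Time

**Lemma 6.** Every level-$k$ position $x$ of $j$ satisfies $x>X$ and is promoted by time $r_j+x-\gamma X/2$.

*Proof.* By Lemma 2, $j$ was not held at level $k-1$, so $x>X$. Ordinary content is promoted by $r_j+4Y$. Suppose then that $j$ is a suspect in a batch $Z$.

We first show that $Z$ has at most $8\delta c$ suspects from $B_1$. Suppose it has more. Since $j\notin B_2$, at most $\delta c$ of them precede $j$. So more than $7\delta c$ are seniors of $j$ within distance $2Y$.

Let $h$ be the level of the strike that made $j$ a suspect. By Lemma 5(a), applied at level $h$, that level is not high. Therefore $X_h<R\sigma$ and $a_j<Y_{h+1}<M\sigma$. Also $L_j>W\ge4M\sigma$. There are two cases.

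- If $y_j(4R)\le X_h$, then $j$ has more than $4c$ seniors within $X_h$. By Lemma 1(a), at most $3c$ of them are good.
- Otherwise, since no $y_j(m)$ lies in $(X_h,2Y]$, at most $n_1-1\le\delta c$ seniors are at a distance in that range.

In both cases more than $\delta c$ members of $B_1$ arrive within $X_h\le M\sigma$ of $j$. So $j\in B_3$, a contradiction.

Let $d$ be the deadline of $x$. If $Z\ne Z^*$, then $V_Z$ omits the shadows of $Z^*$. If $Z=Z^*$, the last sentence of Lemma 5(b) applies. Either way, $V_Z$ has load at most $c_2|J|$ on every interval $J$ containing $d$.

By (1), condition (2) then holds at $t=d$. So $x$ is promoted by $d\le r_j+4Y+x-\gamma X$. ∎

### C. The Volume of Promoted Content

**Lemma 7.** Let $T\in[r_j,r_j+X_{k+1}]$ and $0<\ell=T-u\le X_{k+1}/2$. Consider the ordinary content fed at or after $u$, and the band-$k$ content of suspects promoted after $u$. The part with deadline at most $T$ has volume at most $(5/4+O(\delta))c_2\ell$.

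*Proof.* If no suspect contributes, Lemma 5(b) suffices. Otherwise let $Z$ be the highest contributing batch. Put $V=V_Z$, and let $V^-$ be $V$ without the shadows of $Z$. Since $Z$ is fed in $E$, Lemma 5(b) gives
$$V^-\text{ has load at most }c_2|J|\text{ on every interval }J\ni T.\tag{8}$$

Let $\mathcal L$ be the suspects of $V$ fed in $[u-Y_{k+1},T]$. It contains every contributing suspect. For $i\in\mathcal L$, let $h_i\le\ell$ be the volume of its shadow that has deadline in $[u,T]$ and is not cleared by time $u$. The shadow extends beyond $T$, so these deadlines fill the interval from $T-h_i$ to $T$.

Let $P$ be the sum of $h_i$ over $Z$. Let $G$ be the sum over the rest of $\mathcal L$, plus the ordinary volume in the statement. For $U\in\{V,V^-\}$ define
$$f_U(d,t)=\max_{D\ge d}\{Q_U(D,t)-c_2(D-d)\}.$$
This is nonnegative and nondecreasing in $d$.

*Step 1: few suspects are fed before $u$.* Let $n$ members of $\mathcal L$ be fed before $u$. Put $D=u-Y_{k+1}+X_{k+1}-\gamma X\ge T$. Each of them has at least $D-u-Y_{k+1}$ shadow content with deadline at most $D$.

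Some content of $Z$ with deadline $d\le T$ is cleared at a time $t\in(u,d]$. By (1) and (2),
$$n(D-u-Y_{k+1})-c_2(t-u+Y_{k+1})\le c_2(D-d).$$
Hence $n\le(1+O(\delta))c_2$.

*Step 2: uncleared content appears in the backlog.* We claim that
$$f_U(T,u)\ge(1-O(\delta))\sum h_i,\tag{9}$$
where the sum is over the members of $\mathcal L$ whose shadows are in $U$ and who are fed before $u$.

Let $n(d)$ count those members whose content with deadline $d$ is uncleared at time $u$. It suffices to show that $f_U(\cdot,u)$ has derivative at least $(1-O(\delta))n(d)$ for almost every $d\in[u,T]$.

If $f_U(d,u)>Q_U(d,u)$, the maximum is attained at some $D>d$. The derivative is then at least $c_2$, and Step 1 applies.

Otherwise, let $t_0\le u$ be the last time with $Q_U(d,t_0)=0$. Between $t_0$ and $u$, the virtual link sends only content with deadline at most $d$. So for all $D\ge d$,
$$Q_U(D,t_0)\le Q_U(D,u)-Q_U(d,u)\le c_2(D-d).$$
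By (1), $Q_V$ is monotone in the set $V$. Thus (2) held at $t_0$ for every batch whose shadows are in $U$.

It follows that the $n(d)$ suspects were fed in $[t_0,u)$, and all their content with deadline beyond $d$ is still waiting. So $Q_U(\cdot,u)$ has right derivative at least $n(d)$. So does $f_U(\cdot,u)$, which dominates it and equals it at $d$. This proves (9).

*Step 3: bounding $G$.* By (1) and (8), $f_{V^-}(T,u)$ plus the load of $V^-$ on $[u,T]$ is at most $c_2\ell$. With (9), this gives
$$G\le(1+O(\delta))c_2\ell.\tag{10}$$

*Step 4: promotion of $Z$ stops early.* Let content of $Z$ with deadline $d\le T$ be promoted at time $t>u$. By (1) and (2),
$$c_2(T-d)\ge f_V(T,t)\ge f_V(T,u)+A_V(u,t;T)-c_2(t-u).$$
Batch $Z$ is fed before $t$. So by (8), the content of $V$ fed at or after $t$ with deadline at most $T$ has volume at most $c_2(T-t)$. Using (9), we obtain
$$c_2(T-d)\ge(1-O(\delta))(G+P)-c_2\ell.\tag{11}$$

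Put $g=G/(c_2\ell)$ and $p=P/(c_2\ell)$. Let $e\in[0,\ell]$ be the infimum of $T-d$ over the content considered in this step. By (11),
$$0\le1-e/\ell\le2-g-p+O(\delta).$$
A member of $Z$ contributes at most $(h_i-e)^+\le h_i(1-e/\ell)$. The total volume, divided by $c_2\ell$, is therefore at most
$$g+p(2-g-p)+O(\delta)\le1+\frac{g^2}{4}+O(\delta)\le\frac54+O(\delta),$$
where the last step uses (10). ∎

### D. Completion of the Proof

Suppose that a level-$k$ position $x$ of $j$ is unfinished at its due time $T_0=r_j+x$. Consider the class made up of all lower-level content and all promoted level-$k$ content due by $T_0$. It has priority over everything else.

By Lemma 6, its busy period began at some $u_0\le T_0-\gamma X/2$. At least $\mu(T_0-u_0)$ content entered the class during $[u_0,T_0]$. Put
$$u=u_0-Y,\qquad T=T_0+4Y+\gamma^2X .$$
All this content has deadline at most $T$, and was fed or promoted after $u$ as Lemma 7 requires. Also $T-u\le(1+O(\gamma))(T_0-u_0)$.

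If $T-u\le X_{k+1}/2$, Lemma 7 gives $\mu\le(5/4+O(\sqrt\gamma))c$.

Otherwise, the content comes from requests in the quiet interval $[u_0-Y_{k+1}-4Y,\,T_0]$, whose length is $(1+O(\delta))(T_0-u_0)$. Lemma 3(d) gives $\mu\le(1+O(\delta))c$.

For large $R$, both bounds contradict $\mu=(5/4+\varepsilon)(1-\delta)c$. Hence $N(\kappa\sigma)\le(1+K_0)N^*(\sigma)$. ∎

## Appendix D: Proofs of the Lower Bounds

**Proof of Theorem 1(b).** Let $c=2$ and $s<5/4$, and suppose that a policy is $(K,\kappa)$-tail-competitive. The trace has more than $K$ stages. Stage $n$ occupies $[e_{n-1},e_n]$ and has length $\ell_n$, with $e_0=0$.

- One long request arrives at time 0. Its length exceeds the duration of all the stages.
- At the start of stage $n$, one request of length $\ell_n$ arrives.
- At the midpoint of stage $n$, two requests of length $\ell_n/2$ arrive.

An offline schedule can postpone the long request. In each stage it downloads the first request during the first half, and the other two during the second half. So $N^*(0)\le1$.

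Now truncate the trace just before the midpoint of stage $n$. Follow the same schedule until $e_{n-1}$, and then serve the two remaining requests at rate 1 each. No stall exceeds $e_{n-1}$.

On the truncated trace, the policy must therefore keep all stalls at most $\kappa e_{n-1}$ almost surely. So it sends at least $\ell_n/2-\kappa e_{n-1}$ of the long request before the midpoint. Being online, it does the same on the full trace.

If no request of stage $n$ stalls, then
$$\ell_n/2-\kappa e_{n-1}+2\ell_n\le2s(e_{n-1}+\ell_n).$$
Since $2s<5/2$, we can choose each $\ell_n$ so large that this fails. Every stage then has a stalled request, and $N(0)>K\ge KN^*(0)$, a contradiction. ∎

**Proof of Theorem 2(b).** Fix $\xi\in(0,1)$ and a large $n$. At time 0, release $n$ requests of length $(1-\xi)c/n$. At each time $m/n^2$ with $0\le m<n^2$, release one request of length $c/n^2$.

First-come-first-served service shows that $N^*(1)=0$. Giving priority to the second group shows that $N^*(\xi)\le n$.

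By time $1+\xi+o(1)$, a $(K,1)$-tail-competitive policy must therefore finish the whole first group. It must also finish all but $Kn$ requests of the second group in expectation. Thus
$$2-\xi-K/n\le s(1+\xi+o(1)).$$
Letting $n\to\infty$ and then $\xi\to0$ gives $s\ge2$. ∎

## Appendix E: Proof of Theorem 4

We use the classical feasibility criterion [14]. On a link of rate $b$, earliest-deadline-first meets all deadlines if, for every interval $J$, the tasks whose windows lie in $J$ have volume at most $b|J|$.

*The slots are met.* In real units, the simulation of link $e$ sends at rate at most $b=6\lambda c_e$. Fix an interval $J$ of length $t$.

A position with a task on $e$ inside $J$ has $\ell\le2Ht$. Its simulated service lies in $[\inf J-2\ell,\sup J]$. So the positions of this kind with $\ell\le y$ have volume at most $b(t+2y)$. At most a fraction $\min\{1,2t/\ell\}$ of each position is assigned to $e$ inside $J$. The total is therefore at most
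$$\int_0^1b\bigl(t+2\min\{2t/z,\,2Ht\}\bigr)\,dz=bt(5+4\ln H).$$
Hence speed $\lambda(30+24\ln H)$ meets every slot. By induction along the path, each part is present when its slot begins.

*Few requests stall.* Fix σ and an optimal schedule for it. Let $B$ be the set of its requests with stall above σ.

In the halved instance on link $e$, consider the good content that arrives at or after $u$ and is due by $v$. It corresponds to twice as much real content, all due by $2v-u$. Its volume is therefore at most $c_e(v-u+\sigma/2)$. This is (3) with $\theta=1/\lambda$ and tolerance $\sigma/2$.

Each bad request uses at most $H$ links. By (6), all but $K_0H|B|/\lambda$ good requests have simulated stall at most $\sigma/2$ on all their links. For these requests, every position has $\ell\le(x+\sigma)/2$ and is delivered by $r_i+2\ell\le r_i+x+\sigma$. Hence
$$N(\sigma)\le(1+K_0H/\lambda)\,N^*(\sigma).\qquad∎$$
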